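# Limits of Pairwise Observations for the Reconstruction of Large Scale Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin, Lasgouttes and Furtlehner predict the unobserved part of a large system with a latent Ising model, calibrated from independent observations of neighboring pairs. We determine how well any method can do with such data. The graph is known, each edge is observed $M$ times, and fields and couplings are unrestricted. The error is the minimax excess logarithmic loss per node, when the variables are revealed in random order.

On forests this error has order $1/M$. Over graphs of treewidth 2, whatever their number $N$ of nodes, its worst value is $M^{-1/3}$ up to logarithmic factors. At treewidth 3 no such rate exists. We build planar graphs of bounded degree on which the error stays above an absolute constant until $M$ is exponential in $N$, whereas $M$ complete observations give an error of at most $8/(M+1)$. The exponential order is optimal at bounded treewidth, and this obstruction also holds for the $L^1$ error on the real variables. It requires strong interactions: a size polynomial in $M$ is necessary and sufficient.

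## 1 Introduction

A road network monitored by probe vehicles is never seen as a whole. Its history consists of local fragments, recorded at different times, from which a model of the entire network must be assembled. Martin, Lasgouttes and Furtlehner [1] formalize this by assuming that only pairs of variables are ever observed, all observations being independent. They attach a binary latent variable to each node and estimate the pairwise marginals. They then join these marginals into an Ising model, a choice supported by the maximum entropy principle.

The last step is exact on a tree. On a graph with cycles, [1] uses a tempered Bethe approximation, points to the computational difficulty of the inverse Ising problem, and leaves room for better calibration methods. We ask how good such methods can be when the latent model is correct and computation is free.

The model is the following. Let $G=(V,E)$ be a known graph with $N$ nodes, none isolated. The vector $\sigma\in\{0,1\}^V$ follows an unknown Ising model
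$$P(s)\propto\prod_{ij\in E}\psi_{ij}(s_i,s_j)\prod_{i\in V}\phi_i(s_i),$$
with arbitrary positive factors. The data $D$ consist of $M$ draws of $(\sigma_i,\sigma_j)$ for each edge $ij$, all independent.

Performance is measured by the decimation experiment of [1], in which the coordinates of a fresh sample are revealed in uniformly random order. At step $t$, the predictor knows $D$, the revealed spins and the name of the next node. It announces a belief $b_t$ that the next spin is 1. If $p_t$ is the true conditional probability, the minimax regret is
$$R(G,M)=\inf_{\text{predictor}}\ \sup_P\ \frac1N\sum_{t=1}^N\mathbb E\,\mathrm{kl}(p_t,b_t),$$
where $\mathrm{kl}$ is the Kullback–Leibler divergence between Bernoulli laws.

To cover the $L^1$ criterion of [1], we also consider the real variables $X_i=\sigma_i+\zeta_i$, with independent $\zeta_i$ uniform on $[0,1)$. They follow the latent model of [1], with the encoding function $\mathbf 1_{\{x\ge1\}}$. We write $R_{\rm abs}(G,M)$ for the minimax excess absolute error per node, relative to the true conditional median.

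With complete observations, Ising models can be learned in total variation at the rate $\sqrt{(N+|E|)/M}$, with no restriction on the interactions (Devroye, Mehrabian and Reddad [2]). On trees, pairwise statistics are enough for prediction, even when the tree is unknown (Boix-Adserà, Bresler and Koehler [3]). On general graphs, reducing the data to their moments has a computational price [4, 5], and recent work studies which additional moments remove it [6].

Two results are closer to our question. Dudík, Phillips and Schapire [7] control maximum entropy estimation from noisy moments in terms of the size of the parameters. Straszak and Vishnoi [8] prove stability without such a bound, provided the marginal polytope has facets with polynomially bounded coefficients. Their estimates grow with the dimension, and their negative example is not supported on a binary cube. To our knowledge, the dependence of $R(G,M)$ on the graph was not known.

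Three questions will be addressed:

(i) Can $M$ be chosen independently of $N$, at least on graphs where exact inference is easy?

(ii) If not, how large must $M$ be?

(iii) Up to which treewidth is there a rate independent of $N$, and what is this rate?

The answers are summarized below. Each entry is a worst case over the graphs of the class.

| Treewidth | $M$ complete observations | $M$ observations of each edge |
|---|---|---|
| 1 | $O(1/M)$ | $\Theta(1/M)$ |
| 2 | $O(1/M)$ | $M^{-1/3}$, up to logarithms |
| fixed $w\ge3$ | $O(1/M)$ | $\Theta(1)$ until $M=e^{\Theta(N)}$ |

The bounds of order $1/M$ are classical, and Section 2 recalls them with a few tools. Section 3 answers questions (i) and (ii) by making the edge marginals simulate a chaotic map. Section 4 answers question (iii). Throughout, logarithms are natural, $H$ is the entropy, $H_2$ is the binary entropy, and $c,C$ are positive absolute constants whose values may change.

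## 2 Measuring the prediction error

### 2.1 Maximum entropy laws

We call a law *maximum entropy* if it maximizes $H$ among the laws with the same edge marginals. This maximizer is unique. We use three standard facts (see [9, 10]).

**Closure.** Ising models on $G$ are maximum entropy, and every maximum entropy law $P$ is a limit of Ising models. Indeed, let $P^\eta$ be the maximum entropy law with the edge marginals of $(1-\eta)P+\eta\,\mathrm{Unif}$. It is positive, hence an Ising model. As $\eta\to0$, any limit point has the edge marginals of $P$ and entropy at least $H(P)$, so it equals $P$.

**Gluing.** Consider laws on the bags of a rooted tree decomposition that agree on the intersections of adjacent bags. They are the marginals of a joint law whose entropy is the sum, over bags, of the entropy of the bag given its intersection with its parent. No law with these bag marginals has a larger entropy.

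**Projection.** If $Q$ maximizes $H$ over a compact convex set containing $P$, then
$$D_{\rm KL}(P\|Q)\le H(Q)-H(P).\tag{1}$$

We will replace such a $Q$ by $\bar Q=(1-\frac1M)Q+\frac1M\mathrm{Unif}$. For $M\ge2$ and any laws $P,Q$ on $n$ spins,
$$D_{\rm KL}(P\|\bar Q)\le\min\{D_{\rm KL}(P\|Q)+2/M,\ \log M+n\log2\}.\tag{2}$$

### 2.2 From information to regret

By the chain rule, predicting with the conditional probabilities of an estimate $Q$ gives a regret of $\mathbb E\,D_{\rm KL}(P\|Q)/N$. Lower bounds come from the usual Bayesian argument.

**Proposition 1.** *We have $R_{\rm abs}\le R$. Let moreover $(P_\theta)$ be a finite family of maximum entropy laws, with $\theta$ random, and set $J=I(\theta;\sigma\mid D)/N$. For every function $\omega$ of $\theta$,*
$$R\ge J,\qquad R_{\rm abs}\ge J^4/64,\qquad NJ\ge I(\omega;\sigma)-I(\omega;D).$$
*The lower bounds remain valid when $P$ is restricted to a set of Ising models whose closure contains the $P_\theta$.*

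*Proof.* By continuity of $J$, we may assume that the $P_\theta$ are Ising models in the allowed set. On average over $\theta$, the best belief is the posterior mean $\bar p_t$ of $p_t$. Its regret at step $t$ is $\mathbb E[H_2(\bar p_t)-H_2(p_t)]$, and these terms sum to $NJ$ by the chain rule. Also,
$$NJ\ge I(\omega;\sigma\mid D)\ge I(\omega;\sigma)-I(\omega;D).$$

Let $\varphi(p)$ be the least mean absolute error for $X_i$ when $\sigma_i=1$ has probability $p$. Then $\varphi(1-p)=\varphi(p)$, and $\varphi(p)=\frac32-p-\frac1{4p}$ for $p\ge\frac12$. Thus $-4\le\varphi''\le-\frac12$. The median computed from a belief $b$ has excess error
$$\varphi(b)+\varphi'(b)(p-b)-\varphi(p)\le2(p-b)^2\le\mathrm{kl}(p,b),$$
so $R_{\rm abs}\le R$.

In the other direction, the Bayes excess error at step $t$ is
$$\mathbb E[\varphi(\bar p_t)-\varphi(p_t)]\ge\tfrac14\mathbb E(p_t-\bar p_t)^2.$$
Since $|H_2(p)-H_2(q)|\le H_2(|p-q|)\le2|p-q|^{1/2}$, Jensen's inequality gives $J\le2(4R_{\rm abs})^{1/4}$. ∎

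The next classical statement serves as a benchmark.

**Proposition 2.** *On a forest, $R(G,M)\le2/(M+1)$, and the order $1/M$ is attained by a single edge. On a graph of treewidth $w$, $M$ complete observations allow a regret of at most $2^w/(M+1)$.*

*Proof.* Order the nodes so that each depends on its predecessors through at most $w$ parents. Estimate each conditional probability by Laplace's add-one rule, whose expected divergence from $m$ samples is at most $1/(m+1)$. A parent configuration of probability $p$ contributes at most
$$p\,\mathbb E\big[(1+\mathrm{Bin}(M,p))^{-1}\big]\le\frac1{M+1}.$$
On a forest, this uses only edge observations. On a single edge, the first prediction already requires estimating a Bernoulli parameter, which costs $c/M$. ∎

## 3 Building a model that resists calibration

**Proposition 3.** *There are planar graphs $G_L$, of treewidth 3 and uniformly bounded degree, with $N=\Theta(L)$ nodes, such that for all large $L$*
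$$R(G_L,M)\ge R_{\rm abs}(G_L,M)\ge c\qquad\text{whenever } M\le e^{cN}.$$

The edge marginals will force certain probabilities involving three spins to follow an orbit of the tent map. Only two edges depend on the starting point, so the data reveal $O(\log M)$ of its digits. A constant fraction of the $L$ digits is needed for prediction.

The construction borrows two ideas. Linear constraints can be encoded by consistency of marginals, as Průša and Werner [11] did for the local polytope. Here we need the true marginal polytope of a graph of treewidth 3. Repeated folding produces exponentially many faces from few inequalities, as in Ben-Tal and Nemirovski [12]. We use its version for the parabola, which rests on the sawtooth identity used by Yarotsky [13] and by Beach, Hildebrand and Huchette [14].

### 3.1 Computing with edge marginals

**Definition 1.** A *state* is a vector $r\in\mathbb R^4$ with $\sum_ir_i=0$ and $r_i\ge-4$ for all $i$. A *program* is a finite list of instructions of the following kinds:

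- $\mathrm{mix}(i,j)$ replaces $r$ by any state that agrees with $r$ outside $\{i,j\}$;
- $\mathrm{test}(\sum_{i\in A}r_i=\gamma)$, with $|A|\in\{1,2\}$, requires this equality to hold;
- $\mathrm{check}[\dots]$ executes a subprogram on a copy of $r$, and then resumes with $r$;
- a permutation of the four labels.

A *run* is a choice of the initial state and of the outcomes of the mixes that passes every test.

**Lemma 4.** *Consider a program with $n$ instructions, including those inside checks, which contains a test and has a run. There is a planar graph of treewidth 3 with $O(n)$ nodes, independent of the test values $\gamma$. It has a distinguished node $o$ and, for each state in the program, an edge whose four values are labelled $1,\dots,4$. Edge marginals can be prescribed so that:*

*(a) each test value enters the marginal of only one edge;*

*(b) some joint law has these marginals;*

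*(c) under any such law, $\mathbb P(\sigma_o=1)=1/8$, and the vectors*
$$r_i=16\,\mathbb P(\text{label}=i\mid\sigma_o=1)-4\tag{3}$$
*form a run.*

*Proof.* We grow a graph together with a reference law. A *port* is an edge whose spins are independent and fair under the reference law, with a labelling of its four values. Start with one port. To an unused port $(x,y)$, we may attach a triangle with a new spin $z$ in one of three ways.

- **Fork.** Set $z=x\oplus y$. Both $(x,z)$ and $(y,z)$ are new ports. Each determines $(x,y)$ and inherits its label.
- **Mixer for $\{i,j\}$.** This is allowed when $x$ determines whether the label lies in $\{i,j\}$. If the label does, $z$ is a fresh fair bit, and otherwise $z=y$. The edge $(x,z)$ is a new port, labelled by the same rule as $(x,y)$.
- **Probe for $A$.** Set $z=1$ exactly when the label lies in $A$.

A check is a fork, with one new port given to the subprogram. A test is a fork with a probe on one new port. For $\mathrm{mix}(i,j)$, first attach a fork. One of $x,y,x\oplus y$ separates $\{i,j\}$ from the other two labels, so one of the new ports accepts the mixer. Permutations only change the labelling.

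Each port is used at most once. The triangles therefore form a tree, and all nodes lie on the outer face. Give every edge its reference marginal.

In each triangle $T$, some value of $(x,y)$ determines $z$. Let $s^1$ be the resulting configuration, and let $s^0$ be $s^1$ with $z$ flipped. Their reference probabilities are $1/4$ and $0$. Add a node inside $T$, joined to its three corners. Give these edges the marginals obtained when the new spin is $\mathbf 1_{\{\sigma_T=s^1\}}$.

Finally, place $o$ in the outer face and join it to the new spin $z$ of every probe. Prescribe
$$\mathbb P(\sigma_o=1)=\frac18,\qquad\mathbb P(z=1)=\frac{|A|}4,\qquad\mathbb P(z=1\mid\sigma_o=1)=\frac{\gamma+4|A|}{16}.$$
The graph is planar and satisfies (a). Each triangle gives two bags, one containing $o$ and one containing its inner node. These form a tree decomposition of width 3. The graph contains $K_4$, so its treewidth is exactly 3.

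To prove (c), take any law with the prescribed marginals. The inner spin of $T$ equals 1 with probability $1/4$, and its three edges then force $\sigma_T=s^1$. The edge $(x,y)$ gives $\mathbb P(\sigma_T\in\{s^0,s^1\})=1/4$. Hence $\mathbb P(\sigma_T=s^0)=0$.

A law on three bits is determined by its pair marginals and one atom. So every triangle has its reference law, and its deterministic relations hold almost surely. They still hold conditionally on $\sigma_o=1$. Therefore a fork copies the vector (3), a mixer preserves its coordinates outside $\{i,j\}$, and a probe enforces its test.

To prove (b), take a run. For each triangle $T$, with reference law $\rho_T$, choose a law $\nu_T$ on the support of $\rho_T$ that gives each of its ports the label probabilities $(r_i+4)/16$ of the run. For a fork or a probe the choice is forced. For a mixer, the two ports give the same mass to $\{i,j\}$, and any coupling within this set will do.

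Every nonzero atom of $\rho_T$ has mass at least $1/8$. We can thus define a law of $(\sigma_o,\sigma_T)$ by $\nu_T/8$ on $\{\sigma_o=1\}$ and $\rho_T-\nu_T/8$ on $\{\sigma_o=0\}$. Adjacent triangles agree on $o$ and their common port. Glue these laws, and define the inner spins by their indicators. ∎

### 3.2 Iterating the tent map

We use $r_1,r_2$ as registers and $r_3$ as scratch space. For $i\in\{1,2\}$, put $i'=3-i$. The following routines are available.

| Effect | Instructions |
|---|---|
| $r_3\leftarrow\gamma$ | mix(3,4); test$(r_3=\gamma)$ |
| $r_3\leftarrow-r_i$ | mix(3,4); test$(r_i+r_3=0)$ |
| $r_3\leftarrow r_i$ | mix(3,4); check[mix$(i',4)$; test$(r_i+r_4=0)$; test$(r_3+r_4=0)$] |
| $r_i\leftarrow r_i+r_3$ | mix$(i,3)$; test$(r_3=0)$ |

They let us add a constant to a register, double it, or subtract the other register from it. The *fold* is the routine

1. mix(3,4);
2. check[mix(1,3); test$(r_1=4)$];
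3. check[mix(2,4); test$(r_1+r_2=0)$; mix(2,3); test$(r_2=4)$];
4. exchange labels 1 and 3.

Suppose $r_1=s$, and let $q$ be the value given to $r_3$ in step 1. The two checks end with third coordinates $q+s-4$ and $q-s-4$. Both must be at least $-4$. So the fold replaces $s$ by some $q\ge|s|$, and leaves $r_2$ unchanged.

A *round* consists of a fold followed by these operations: subtract $r_1$ from $r_2$, double $r_2$ twice, add 1 to $r_2$, double $r_1$, and subtract 1 from $r_1$. It transforms the registers $(s,u)$ into
$$s'=2q-1,\qquad u'=4u-4q+1,\qquad q\ge|s|.$$
Consequently,
$$s'^2-u'=4(s^2-u)+4(q^2-s^2).\tag{4}$$

*Proof of Proposition 3.* Let $\omega_0,\dots,\omega_{L-1}$ be independent uniform signs. Define
$$s_L=0,\qquad s_t=\omega_t\,\frac{1+s_{t+1}}2.$$
Then $|s_t|\le1$ and $s_{t+1}=2|s_t|-1$. Consider the program that tests $r_1=s_0$ and $r_2=s_0^2$, performs $L$ rounds, and then tests $r_1=0$ and $r_2=0$.

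This program has a run: start with $r_3=0$ and always take $q=|s|$. The registers at the start of round $t$ are then $(s_t,s_t^2)$. All coordinates lie in $[-3,3]$, except at the ends of the two checks of a fold, where they lie in $[-4,4]$.

In any run, $s^2-u$ vanishes at the beginning and at the end. The last term of (4) is nonnegative, so it vanishes in every round. Hence every run has $r_1=s_t$ at the start of round $t$.

Apply Lemma 4, with the following changes to bound the degrees.

- Draw the triangles of the main program as a horizontal strip. Attach each of its probes and checks to the upper port of the corresponding fork.
- Begin each round with two extra forks that replace both nodes of the current port.
- Replace $o$ by a path above the strip, with one node per round, and prescribe equal spins along this path. Join each of its nodes to the probes of its own round. The initial and final tests go with the first and last rounds.

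The graph $G_L$ so obtained is planar, has bounded degree, and has $\Theta(L)$ nodes. Its treewidth is still 3: consecutive rounds are linked by the bag formed by their common port and their two copies of $o$. Properties (a)–(c) are unaffected.

Let $P_\omega$ be the maximum entropy law with the prescribed marginals. Let $A_t$ be the event that $\sigma_o=1$ and the port at the start of round $t$ has label 1. By (3),
$$P_\omega(A_t)=\frac{4+s_t}{128}.\tag{5}$$
Since $\mathbb E[s_t\mid\omega_t]=\omega_t/2$, conditioning on $\omega_t$ shifts the probability of $A_t$ by $1/256$. Pinsker's inequality gives $I(\omega_t;\sigma)\ge2^{-15}$. The signs are independent, so
$$I(\omega;\sigma)\ge\sum_tI(\omega_t;\sigma)\ge2^{-15}L.$$

Only two edge marginals depend on $\omega$. Their tables of counts are sufficient statistics, and each takes at most $(M+1)^3$ values. Hence $I(\omega;D)\le6\log(M+1)$. Proposition 1 now applies with
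$$J\ge\frac{2^{-15}L-6\log(M+1)}N,$$
which is bounded below by a constant when $M\le e^{cN}$ and $L$ is large. ∎

**Remark 1.** The bound persists if the predictor is told the exact marginals of all edges but two, since those marginals do not depend on $\omega$.

**Remark 2.** The two encodings recommended in [1] make every spin fair. To meet this constraint, add a node adjacent to all the others, give it an independent fair bit, and add this bit modulo 2 to every other spin. Ising models become Ising models with zero field. The original spins can be recovered, and again only two edge marginals depend on $\omega$. The lower bound therefore holds for fair spins at treewidth 4, without the planarity and degree conditions.

### 3.3 Number of observations and size of the interactions

The *interactions* of an Ising model are its fields and couplings, written for spins $\pm1$. Part (b) below is the type of guarantee given in [7].

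**Proposition 5.** *Let $M\ge2$.*

*(a) If $G$ has treewidth at most $w$, then $R(G,M)\le e^{C_wN}M^{-1/8}$, where $C_w$ depends only on $w$.*

*(b) If all interactions are bounded by $B$, a regret of at most $2B(1+|E|/N)/\sqrt M$ is achievable.*

*(c) There are arbitrarily large planar graphs, of treewidth 3 and bounded degree, on which both regrets are at least $c$ even when the interactions are bounded by $M^C$.*

Thus the exponential order in Proposition 3 is optimal. On graphs of bounded degree, constant regret requires interactions of size at least $c\sqrt M$.

*Proof.* We use a sensitivity theorem of Cook, Gerards, Schrijver and Tardos [15]. Let $A$ be an integer matrix with $n$ columns, whose subdeterminants are at most $\Delta$ in absolute value. If $Ax\le\beta$ and $Ay\le\beta'$ is feasible, then it has a solution with $\|x-y\|_\infty\le n\Delta\|\beta-\beta'\|_\infty$.

Fix a tree decomposition of width $w$ with $O(N)$ bags. Consistent bag laws with given edge marginals are described by such a system, with $O_w(N)$ variables. Each row has $O_w(1)$ nonzero entries, all $\pm1$, and the edge marginals appear only on the right side. Hadamard's inequality gives $\Delta\le e^{O_w(N)}$. After gluing, we obtain:

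> $(*)$ If the edge marginals of $P$ and $Q$ differ entrywise by at most $\varepsilon$, there is a glued law $\tilde P$ with the edge marginals of $P$, whose bag marginals are within $e^{O_w(N)}\varepsilon$ of those of $Q$.

(a) Let $Q$ maximize the entropy among laws whose edge marginals are within $M^{-1/4}$ of the empirical ones, or be uniform if there is no such law. Predict with $\bar Q$. By Hoeffding's inequality, $P$ belongs to this set except with probability at most $8|E|e^{-2\sqrt M}$.

When it does, apply $(*)$. Entropy on a fixed alphabet is Hölder continuous with exponent $1/2$, so
$$H(Q)\le H(\tilde P)+e^{O_w(N)}M^{-1/8}.$$
Since $H(\tilde P)\le H(P)$, the result follows from (1) and (2).

(b) Let $\mu$ be the vector of the $N+|E|$ moments associated with the interactions $\theta$, and $\hat\mu$ its empirical estimate. Let $\hat\theta$ maximize $\langle\theta',\hat\mu\rangle-\log Z(\theta')$ over $\|\theta'\|_\infty\le B$, where $Z$ is the partition function. Then
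$$D_{\rm KL}(P_\theta\|P_{\hat\theta})\le\langle\theta-\hat\theta,\mu-\hat\mu\rangle\le2B\|\mu-\hat\mu\|_1.$$
Each coordinate of $\hat\mu$ has mean absolute error at most $M^{-1/2}$.

(c) Replace each $P_\omega$ by the Ising model $P_\omega^\eta$ of Section 2.1. Still only two edge marginals depend on $\omega$. Each $A_t$ is determined by one bag. By $(*)$ and Lemma 4(c), equation (5) therefore holds up to $1/1024$ when $\eta=e^{-CN}$. The previous argument gives $I(\omega;\sigma)\ge2^{-17}L$.

We bound the interactions by an interior point argument, as in Singh and Vishnoi [16]. The function $f=-\log P_\omega^\eta$ is nonnegative, and its mean depends only on edge marginals. Hence
$$N\log2\ge H(P_\omega^\eta)=(1-\eta)\,\mathbb E_{P_\omega}f+\eta\,\mathbb E_{\rm Unif}f\ge\eta\,\mathbb E_{\rm Unif}|f|.$$
Up to sign, the interactions are Fourier coefficients of $f$, so they are at most $N/\eta$ in absolute value.

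Take for $L$ a large multiple of $\log M$. Then $J\ge c$ and $N/\eta\le M^C$. Disjoint independent copies have the same $J$. ∎

## 4 Calibration on series-parallel graphs

Graphs of treewidth 2 lie between Propositions 2 and 3. On them a rate independent of $N$ exists, but it is slower than on trees.

**Proposition 6.** *For all $M\ge2$ and every graph $G$ of treewidth at most 2,*
$$R(G,M)\le CM^{-1/3}(\log M)^{3/2}.$$

Up to logarithms, maximum entropy estimation on $k$ nodes will cost $\sqrt{k/M}$ per node. Cutting the graph into pieces of size $k$ will cost $1/k$ per node. These terms balance at $k=M^{1/3}$.

### 4.1 Stability of the entropy

The next lemma rests on the cycle inequalities of Barahona and Mahjoub [17].

**Lemma 7.** *Let $P$ be an Ising model on a graph of treewidth at most 2 with $n\le k$ nodes, none isolated. Let $Q$ be a law such that $|\sqrt{P(A)}-\sqrt{Q(A)}|\le\varepsilon$ for every event $A$ determined by one edge. If $\delta=2\varepsilon\sqrt k+k\varepsilon^2\le1/2$, then*
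$$H(Q)\le H(P)+Cn\,\delta\log(1/\delta).$$

*Proof.* The case $n=2$ follows from continuity of entropy, so let $n\ge3$. Add a node $0$ with $\sigma_0=0$. Write $d_P(ij)=P(\sigma_i\ne\sigma_j)$, and define $d_Q$ likewise. Call a pair *known* if it is an edge or contains $0$. We first extend $d_P$ from the known pairs to all pairs, staying close to $d_Q$.

Join each pair by an *even* link and an *odd* link. A walk is odd if it uses an odd number of odd links. If these links have lengths $d$ and $1-d$, where $d$ comes from a joint law, then
$$\text{every odd closed walk has length at least }1.\tag{6}$$
Indeed, along such a walk, every configuration has unequal spins on an even link or equal spins on an odd link.

Now use the lengths $(d_P,1-d_P)$ on known pairs and $(d_Q+\delta,1-d_Q+\delta)$ on the others. We claim that (6) still holds. It suffices to consider simple cycles. Cycles of two parallel links are immediate, and cycles using only known pairs are covered by $P$.

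For any other cycle, let $x$ and $y$ be the total lengths of its known links under $P$ and $Q$. We may assume $x<1$. There are at most $k$ such links, so Minkowski's inequality gives $\sqrt y\le\sqrt x+\varepsilon\sqrt k$. Thus $y\le x+\delta$. The extra $\delta$ on an unknown link makes the cycle at least as long as under $Q$, which proves the claim.

Next, fix the unknown pairs one at a time. Let $L^0,L^1$ be the current lengths of the shortest even and odd walks between the two nodes. By (6), $L^0+L^1\ge1$. Choose $d\in[0,1]$ with $1-L^1\le d\le L^0$, and give the two links the lengths $(d,1-d)$.

An odd simple cycle through exactly one of these links has length at least $d+L^1\ge1$ or $1-d+L^0\ge1$. So (6) is preserved. Also $L^0\le d_Q+\delta$ and $L^1\le1-d_Q+\delta$, which gives $|d-d_Q|\le\delta$.

We end with a function $d$ that satisfies (6) and equals $d_P$ on known pairs. It is everywhere within $\delta$ of $d_Q$, since $|d_P-d_Q|\le2\varepsilon$ on known pairs.

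For three nodes $i,j,l$, the values of $d$ on $\{0,i,j,l\}$ prescribe all moments of order one and two. The eight atoms then have the form $\alpha_s\pm\lambda$. Here $\alpha_s$ is affine in $d$, the number $\lambda$ is free, and the sign is the parity of $s$. They can all be made nonnegative if and only if $\alpha_s+\alpha_{s'}\ge0$ whenever $s,s'$ have opposite parity.

If $s,s'$ differ in one coordinate, this condition is (6) for a triangle containing $0$. If they differ in all three, it is (6) for the triangle $ijl$. The admissible $\lambda$ therefore form a nonempty interval, whose endpoints are Lipschitz functions of $d$. We can choose a law on the triple within $C\delta$ of the marginal of $Q$.

Complete the graph to a 2-tree, that is, a graph built from a triangle by repeatedly attaching triangles along edges. The laws just chosen on its triangles agree on pairs, so they glue to a law $\tilde P$. This law has the edge marginals of $P$, whence $H(\tilde P)\le H(P)$. Comparing conditional entropies triangle by triangle gives $H(Q)\le H(\tilde P)+Cn\delta\log(1/\delta)$. ∎

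### 4.2 Cutting the graph

*Proof of Proposition 6.* Since $R\le\log2$, we may assume that $M$ is large. By Proposition 2, we may also assume $N\ge3$. Put $\ell=\lceil M^{1/3}\rceil$ and $k=6\ell$.

**The pieces.** Complete $G$ to a 2-tree and use its triangles as bags. Link the triangles sharing an edge through a path of copies of that edge, one copy per triangle. This tree decomposition has at most $4N$ bags and degree at most 3. Adjacent bags share exactly two nodes.

Root it at a leaf, and repeatedly detach a minimal descendant subtree with at least $\ell$ bags. Each has fewer than $2\ell$ bags. This makes $m\le4N/\ell$ cuts and yields node sets $V_0,\dots,V_m$ of size at most $k$, where $V_0$ is the root piece. For $a\ge1$, piece $a$ meets its parent in a pair $S_a$. In particular, $\sum_a|V_a|=N+2m=O(N)$.

Summing out the nodes beyond a separator produces a positive factor on its two spins. So the marginal $P_a$ of $P$ on $V_a$ is an Ising model, on the graph formed by the edges of $G$ in $V_a$ and the separators of this piece. That graph has treewidth at most 2 and no isolated node. Moreover,
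$$P(\sigma)=P_0(\sigma_{V_0})\prod_{a\ge1}P_a(\sigma_{V_a}\mid\sigma_{S_a}).\tag{7}$$

**The estimator.** The separators need not be observed. We average over a net of their possible marginals, a device familiar from Yang and Barron [18]. A *guess* $g$ assigns to each $S_a$ a law whose atoms are multiples of $1/M$. There are at most $(M+1)^{3m}$ guesses.

Put $\varepsilon=4\sqrt{(\log M)/M}$. Let $\mathcal C_a^g$ be the set of laws $Q'$ on $V_a$ such that
$$\Big|\sqrt{Q'(A)}-\sqrt{\hat P_e(A)}\Big|\le\varepsilon/2$$
for every edge or separator $e$ of the piece and every event $A$ determined by $e$. Here $\hat P_e$ is the empirical law for an edge and the guessed law for a separator. This set is compact and convex.

Let $Q_a^g$ maximize the entropy on $\mathcal C_a^g$, or be uniform if the set is empty. Assemble the smoothed laws $\bar Q_a^g$ as in (7), and let $Q$ be the average of the results over all guesses.

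**Its error.** Let $g$ be obtained by rounding the true separator marginals. Keeping only this term of the average, and using the chain rule, gives
$$D_{\rm KL}(P\|Q)\le3m\log(M+1)+\sum_aD_{\rm KL}(P_a\|\bar Q_a^g).\tag{8}$$

Rounding changes the square root of a probability by at most $2/\sqrt M\le\varepsilon/2$. For an empirical frequency $\hat p$, Chernoff's bound and the inequality $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$ give
$$\mathbb P\big(|\sqrt{\hat p}-\sqrt p|>\varepsilon/2\big)\le2M^{-4}.$$
A piece has $O(k)$ constraints, so $P_a\in\mathcal C_a^g$ except with probability at most $1/M$.

When this holds, (1) and Lemma 7 apply with $\delta=\Theta(M^{-1/3}\sqrt{\log M})$. Together with (2), which also covers the exceptional event, they give
$$\mathbb E\,D_{\rm KL}(P_a\|\bar Q_a^g)\le C|V_a|M^{-1/3}(\log M)^{3/2}.$$
Insert this in (8) and divide by $N$. ∎

### 4.3 Optimality of the exponent

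**Proposition 8.** *For every large $M$, there are arbitrarily large graphs $G$ of treewidth 2 such that*
$$R(G,M)\ge cM^{-1/3}(\log M)^{-4},$$
*even when all spins are known to be fair.*

The example joins two nodes by a chain of about $M^{1/3}$ four-cycles. Their probability of disagreement is bounded by a sum of minima, one per cycle. The data determine this sum only to a precision of about $M^{-1/3}$. Additional common neighbors of the two nodes push the disagreement to its bound, and they make an error of this size visible in a single sample.

*Proof.* See the Appendix. ∎

## 5 Conclusion

When the interactions are unrestricted, the calibration problem of [1] changes in nature between treewidth 2 and treewidth 3. Up to treewidth 2, a fixed number of observations per edge gives any fixed accuracy per node, and the optimal exponent for the logarithmic loss is $1/3$. At treewidth 3, exponentially many observations can be necessary. The missing information is absent from the data, so no better inverse Ising method or message passing algorithm can supply it. Observing the bags of four spins would be enough, by the proof of Proposition 2.

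These are worst case results, with small constants in the lower bounds. They do not say that traffic data resemble the examples. The estimator of Section 4 is not claimed to be efficient, and the exponent $1/3$ is proved optimal only for the logarithmic loss. We leave open the $L^1$ exponent at treewidth 2, and the effect of also observing pairs that are not edges.

## References

[1] V. Martin, J.-M. Lasgouttes and C. Furtlehner. Using latent binary variables for online reconstruction of large scale systems. arXiv:1312.6607, 2013.

[2] L. Devroye, A. Mehrabian and T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. *Electron. J. Stat.* 14, 2020.

[3] E. Boix-Adserà, G. Bresler and F. Koehler. Chow-Liu++: optimal prediction-centric learning of tree Ising models. arXiv:2106.03969, 2021.

[4] G. Bresler, D. Gamarnik and D. Shah. Hardness of parameter estimation in graphical models. *NIPS*, 2014.

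[5] A. Montanari. Computational implications of reducing data to sufficient statistics. *Electron. J. Stat.* 9, 2015.

[6] A. Jayakumar, S. Shukla, M. Vuffray, A. Y. Lokhov and S. Misra. Computationally sufficient statistics for Ising models. arXiv:2602.12449, 2026.

[7] M. Dudík, S. J. Phillips and R. E. Schapire. Performance guarantees for regularized maximum entropy density estimation. *COLT*, 2004.

[8] D. Straszak and N. K. Vishnoi. Maximum entropy distributions: bit complexity and stability. *COLT*, 2019. arXiv:1711.02036.

[9] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3, 1975.

[10] M. J. Wainwright and M. I. Jordan. Graphical models, exponential families, and variational inference. *Found. Trends Mach. Learn.* 1, 2008.

[11] D. Průša and T. Werner. Universality of the local marginal polytope. *IEEE Trans. Pattern Anal. Mach. Intell.* 37, 2015.

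[12] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26, 2001.

[13] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.

[14] B. Beach, R. Hildebrand and J. Huchette. Compact mixed-integer programming formulations in quadratic optimization. arXiv:2011.08823, 2020.

[15] W. Cook, A. M. H. Gerards, A. Schrijver and É. Tardos. Sensitivity theorems in integer linear programming. *Math. Program.* 34, 1986.

[16] M. Singh and N. K. Vishnoi. Entropy, optimization and counting. *STOC*, 2014.

[17] F. Barahona and A. R. Mahjoub. On the cut polytope. *Math. Program.* 36, 1986.

[18] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27, 1999.

[19] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.

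[20] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 2011.

## A Proof of Proposition 8

We use two priors with matching moments, following the method of [19, 20] for nonsmooth functionals. Set
$$\ell=\lceil M^{1/3}\rceil,\qquad a=\frac1{8\ell},\qquad\tau=\frac1{24\ell},\qquad K=2\lceil\log M\rceil,\qquad k=\frac{K^4}\tau.$$

**The graph and its marginals.** Take nodes $u=z_0,z_1,\dots,z_\ell=v$. Join $z_{i-1}$ to $z_i$ by two paths of length 2, with middle nodes $y_i$ and $y_i'$. Call this part the *chain*. Add $k$ *witnesses*, each adjacent to $u$ and $v$. The graph has treewidth 2 and $N=O(M^{1/3}\log^4M)$ nodes.

For $\xi\in[-1,1]^\ell$, put
$$m(\xi)=\frac1\ell\sum_i\min(\xi_i,0),\qquad x^-=\frac{1-\tau}4,\qquad x^+=\frac{1+\tau m(\xi)}4.$$
Make all spins fair, and prescribe these probabilities of disagreement:

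- $a$ on both edges at $y_i$;
- $a(1+\tau\xi_i)$ on both edges at $y_i'$;
- $(1+x^-)/2$ between $u$ and each witness;
- $(1-x^-)/2$ between $v$ and each witness.

By the triangle inequality, any law with these marginals has $x:=\mathbb P(\sigma_u\ne\sigma_v)\in[x^-,x^+]$.

The value $x^+$ is attained. Make the events $\{\sigma_{z_{i-1}}\ne\sigma_{z_i}\}$ disjoint, with probabilities $2a(1+\tau\min(\xi_i,0))$, and take $\sigma_u$ fair and independent of them. Three disagreement probabilities that satisfy the triangle inequalities and sum to at most 2 determine a unique flip-invariant law on three bits. So each remaining spin can be drawn independently, given its two neighbors, with the required marginals.

Let $P_\xi$ be the maximum entropy law. It is flip-invariant by uniqueness, as are its Ising approximations $P_\xi^\eta$. Passing to the limit shows that the witnesses are independent given $(\sigma_u,\sigma_v)$.

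**The disagreement is almost maximal.** Given $\sigma_u=\sigma_v$, a witness is fair. Given $\sigma_u\ne\sigma_v$, it agrees with $u$ with probability $\rho=(x-x^-)/(2x)$. Its conditional entropy is thus $F(x)=(1-x)\log2+xH_2(\rho)$. For $x^-<x\le1/4$,
$$F'(x)=-\tfrac12\log\big(1-(x^-/x)^2\big)\ge\tfrac12\log(12\ell).$$

Using a spanning tree, the entropy of the chain is at most $\log2+3\ell H_2(2a)\le\log2+\log(12\ell)$. Comparison with the law that attains $x^+$ gives
$$\log2+kF(x^+)\le H(P_\xi)\le\log2+\log(12\ell)+kF(x).$$
Hence $x^+-x\le2/k$ under $P_\xi$, and
$$\frac{2\rho}\tau-1=m(\xi)+O\Big(\tau+\frac1{k\tau}\Big)=m(\xi)+O(K^{-4}).\tag{9}$$

**The priors.** Let $e_1,\dots,e_K$ be independent uniform signs, with partial sums $S_j$ and product $\Pi$. Draw a uniform sign $\omega$. Given $\omega$, let the $\xi_i$ be independent, each with the law of $S_K/K$ conditioned on $\Pi=\omega$. Then
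$$\mathbb E[f(\xi_i)\mid\omega]=\mathbb E f(S_K/K)+\omega\,\mathbb E[\Pi f(S_K/K)].$$
In particular, the moments of order less than $K$ do not depend on $\omega$.

Put $m_\omega=\mathbb E[m(\xi)\mid\omega]$. Write $\min(s,0)=(s-|s|)/2$, and average over $e_K$ and then over $e_{K-1}$. Since $K$ is even, this gives
$$|m_+-m_-|=\frac{\big|\mathbb E[\Pi\,|S_K|]\big|}K=\frac{\mathbb P(S_{K-2}=0)}K\ge cK^{-3/2}.\tag{10}$$

**The data do not reveal $\omega$.** Only the $2M$ disagreement indicators observed at $y_i'$ depend on $\xi_i$. Their likelihood ratio with respect to $\xi_i=0$ is $\prod_{j=1}^{2M}(1+\xi_if_j)$. Under $\xi_i=0$, the $f_j$ are independent and centered, with variance $\tau^2a/(1-a)$. Our parameters give
$$\lambda:=\frac{2M\tau^2a}{1-a}\le e^{-2}.$$

Expand the product into orthogonal monomials. Those of degree less than $K$ cancel between the two priors. The squared $L^2$ distance between the two averaged likelihood ratios is therefore at most
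$$4\sum_{j\ge K}\lambda^j\le8M^{-4}.$$
Summing total variation distances over the $\ell$ independent cycles, the two laws of $D$ are within $2\ell M^{-2}$ of each other. Hence $I(\omega;D)\to0$.

**One complete sample carries information on $\omega$.** Let $W$ count the witnesses that agree with $u$, and put $T=2W/(k\tau)-1$. Given $\xi$ and $\sigma_u\ne\sigma_v$, the variable $W$ is binomial with parameters $k$ and $\rho$. By (9), $T$ then has mean $m(\xi)+O(K^{-4})$ and variance $O(K^{-4})$. Given $\omega$, the variance of $m(\xi)$ is at most $1/\ell$.

If $\sigma_u\ne\sigma_v$, guess the sign $\omega$ for which $m_\omega$ is closer to $T$. Otherwise toss a fair coin. The first case has probability tending to $1/4$. By (10) and Chebyshev's inequality, the probability that it occurs with a wrong guess is $O(K^{-1}+K^3/\ell)$, which tends to 0. The success probability therefore tends to $5/8$, and Fano's inequality gives $I(\omega;\sigma)\ge c$.

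Proposition 1, with $\theta=(\omega,\xi)$, now yields
$$R(G,M)\ge J\ge\frac cN\ge cM^{-1/3}(\log M)^{-4}.$$
Disjoint independent copies give arbitrarily large graphs with the same $J$. ∎
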